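# Mean-Square Stable Chains of Coupled Random Walkers Reduce to the Pinned Polymer Model at Weak Pinning

Claude

*Autonomous unpublished manuscript*

## Abstract

The overdamped pinned polymer model of posture control is derived from a stability condition. We consider infinite, homogeneous, discrete-time chains with a local, Lipschitz, mean-square differentiable update rule, no mean drift, and short-memory noise with all moments. The rule is assumed to be mean-square stable and to lie within a bounded distance of a non-expansive rule. We prove that, as the pinning becomes weak, each segment follows a linearly elastic pinned polymer driven by white noise. The error is negligible compared with the sway, and for linear pinning this holds uniformly in time. No invariant measure, detailed balance, maximum principle, symmetry or weak nonlinearity is assumed. Examples include chains with dead zones, non-convex springs, inertia and delays. The exponent $H=1/4$, its crossover to saturation, and a fluctuation-response relation follow for the limit.

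# I. INTRODUCTION

The sway of a quietly standing person has a two-point correlation function $C(\tau)\sim\tau^{2H}$ with three scaling regions, in which $H\approx4/5$, $1/4$ and $0$ [1]. In Ref. [2], Chow and Collins reproduced these regions with a linear, noise-driven, pinned polymer. They suggested that a chain of coupled random walkers with short-time correlations would behave in the same way. They proposed that the sway predicts the response to a push, which was later tested experimentally [3]. They closed with a general assertion: every detailed model of posture must become the pinned polymer after coarse graining.

This is a statement of universality, and it needs a hypothesis. Uncoupled walkers have $H=1/2$, and local rules whose speed depends on the tilt can have $H=1/3$ [4]. Here we prove the assertion, at weak pinning, for a class of models whose main defining property is stability: two copies of the chain that receive the same noise approach each other in mean square.

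Without pinning, the limit is the Edwards-Wilkinson equation [5]. The derivations known to us at fixed nonlinearity rely on an explicit stationary measure, as for Ginzburg-Landau chains in thermal noise [6]. Linear rules can be treated without one [7]. Perturbative methods cover weakly nonlinear interfaces, and diffusion in weakly coupled maps [8]. Correlated muscular noise, delays and strong nonlinearity put a posture model outside these settings. Anharmonic interfaces in correlated noise have been studied in the physics literature [9].

The closest work treats the dynamics as a homogenization problem. Cardaliaguet, Dirr and Souganidis [10] obtained the deterministic hydrodynamic limit of strongly monotone equations with additive noise, without using Gibbs measures. Armstrong and Dario [11] quantified this limit for uniformly convex Langevin dynamics. The sway is a fluctuation about that limit, and it has to be resolved at a single site.

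We borrow correctors and two-scale expansions from homogenization theory, and the role of the linearized dynamics from Refs. [11,12]. We also use Gordin's martingale decomposition and Minty's monotonicity argument [13]. The main step compares the chain at two pinning strengths and shows that the deviation from the polymer contracts. Bootstraps across scales appear in quantitative homogenization [14]. The one used here needs only qualitative homogenization and the loss of memory in time.

# II. THE MODEL

Segment $x\in\mathbb Z$ has state $X_x=(y_x,q_x)\in\mathbb R^d\times\mathbb R^{d'}$, with $d'\ge0$. Here $y$ is the displacement, and $q$ holds internal variables such as velocities or delayed signals. We identify $u\in\mathbb R^d$ with $(u,0)$, and superscripts $y,q$ denote components. Let $\nabla$ and $\nabla^-$ be the forward and backward differences in $x$, and $\Delta=\nabla^-\nabla$. The strain operator and its adjoint are

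$$SX=(\nabla y,q),\qquad S^*(a,b)=(-\nabla^-a,b).$$

The noise is generated by independent, identically distributed innovations $\xi_x(t)$, $(x,t)\in\mathbb Z^2$. Let $\mathcal F_t$ be generated by the innovations before time $t$, and let $E_t$ be the corresponding conditional expectation. One time step is

$$\Phi_tX=X+F_t(SX).\tag{2.1}$$

The increment $F_t(s)_x$ is a fixed function $F$ of the strains within distance $R$ of $x$, and of the present and past innovations at those sites. We usually drop the index $t$, and write $U^+$ for $U$ at the next time. The $\ell^2(\mathbb Z)$ norm is $|\cdot|_2$. All random fields are stationary in $x$, jointly with the noise, and $\|U\|^2=\langle U,U\rangle=E|U_0|^2$.

We make five assumptions. Conditions involving $E_t$ are required for every value of the past innovations.

**(A1) Regularity.** $F$ is Lipschitz in $s$, uniformly in the noise, and $F(0)$ has all moments. There are a bounded matrix function $F'$ of the same arguments and a bounded increasing function $\varpi$, with $\varpi(0+)=0$, such that
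$$E_t|F(s'+v)-F(s')-F'(s)v|^2\le\varpi(|s'-s|+|v|)\,|v|^2 .$$

**(A2) Short memory.** Let $\tilde F$ be obtained by resampling the innovations more than $k$ steps old. Then $\|\sup_s|F(s)-\tilde F(s)|\|\le Ce^{-ck}$ for all large $k$.

**(A3) No drift.** $EF^y(s)=0$ for every straight chain, $s_x\equiv(p,0)$.

**(A4) Mean-square stability.** There is $c_0>0$ such that, for all $X$ and all $w\in\ell^2$,
$$E_t|\Phi(X+w)-\Phi X|_2^2\le|w|_2^2-c_0|Sw|_2^2 .\tag{2.2}$$

**(A5) Large strains.** There is a rule $\Phi^0$ of the form (2.1) which is non-expansive in $\ell^2$ for every value of the noise, and for which $F-F^0$ is bounded.

We now add a pinning of strength $\alpha$ and an external force:

$$X^+=\Phi X+\alpha^{3/4}\big[g-\Psi(\alpha^{1/4}y;\alpha^{1/4}SX)\big],\qquad X(0)=0.\tag{2.3}$$

Here $\Psi$ is a Lipschitz function of $y_x$ and the nearby strains, and we put $\psi(y)=\Psi^y(y;0)$. The choice $\psi(y)=y$ gives the elastic pinning $-\alpha y$ of Ref. [2]. The force $g$ may depend on $t$ and $\alpha$. It is uniformly bounded, stationary in $x$, and independent of the noise, and we include it in every $\mathcal F_t$. A sinusoidal push with a random phase is an example.

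The polymer to be compared with Eq. (2.3) is

$$h^+=P\big[h-\alpha^{3/4}\psi(\alpha^{1/4}h)\big]+\eta+\alpha^{3/4}g^y,\qquad P=e^{\nu\Delta},\quad h(0)=0.\tag{2.4}$$

**Theorem.** *Assume (A1)–(A5). There are a $d\times d$ matrix $\nu$, with $p\cdot\nu p\ge c_0|p|^2/2$, and a square-integrable field $\eta$, stationary in space and time, with the following properties. Both depend only on the rule $\Phi$. The field $\eta$ is a function of the innovations, is a martingale difference in time, and has finite correlation range in space. For every $T<\infty$,*
$$\lim_{\alpha\to0}\ \sup_{0\le t\le T/\alpha}\alpha^{1/4}\|X(t)-h(t)\|=0.\tag{2.5}$$
*If $\psi(y)=y$, this also holds with $T=\infty$.*

The sway is of order $\alpha^{-1/4}$, so Eq. (2.5) identifies it at each site. Define the noise strength by $2D=\sum_xE\,\eta_0(0)\eta_x(0)^{\mathsf T}$.

**Corollary.** *Let $d=1$, $\psi(y)=y$, $g=0$ and $\alpha t_\alpha\to\infty$. The field $\alpha^{1/4}y_{\lfloor z/\sqrt\alpha\rfloor}(t_\alpha+\lfloor t/\alpha\rfloor)$ converges, in finite-dimensional distributions and in second moments, to the stationary solution of*
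$$\partial_ty=\nu\partial_z^2y-y+\sqrt{2D}\,\dot W,\tag{2.6}$$
*where $\dot W$ is space-time white noise. In particular,*
$$\sqrt\alpha\,E\big|y_0(t_\alpha+\lfloor\tau/\alpha\rfloor)-y_0(t_\alpha)\big|^2\to\frac D{\sqrt\nu}\,\mathrm{erf}\sqrt\tau .\tag{2.7}$$
*If instead $\Psi=0$, then $t^{-1/2}Ey_0(t)^2\to D\sqrt{2/\pi\nu}$.*

We give three examples with $d=1$. In each, $\zeta_x(t)$ is a centered function of the history of $\xi_x$, with all moments and with short memory as in (A2).

*Coupled walkers.* Let $y^+=y+\zeta+\nabla^-\sigma(\nabla y+\nabla\zeta)$, and put $a=\sigma'(u+\nabla\zeta)$. Since
$$|w+\nabla^-(a\nabla w)|_2^2\le|w|_2^2-2\sum_x(a-2a^2)|\nabla w|^2,$$
(A4) holds if $\inf_uE_t(a-2a^2)\ge c>0$. Assumption (A5) holds if $\sigma$ is within a bounded distance of a function with slope in $[0,1/2]$. All five assumptions therefore hold in the following cases.

1. $\sigma'$ is uniformly continuous with values in $[c,1/2-c]$, and $\zeta$ is arbitrary. Persistent $\pm1$ steps are allowed.
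2. $\sigma(u)=\frac14\,\mathrm{sgn}(u)(|u|-1)_+$ has a dead zone, and $\zeta$ is a fresh Gaussian variable plus a function of the past. The Gaussian density gives (A1).
3. $\sigma(u)=u/200+\sin(u+1)/40$, and $\zeta$ is as in case 2 with fresh variance $3$. The spring energy is asymmetric and non-convex, but $E_ta\ge1/200-e^{-3}/40>2(3/100)^2\ge2a^2$.

*Inertia and delay.* For $0\le\beta<1$ and an integer $n\ge0$, let
$$v^+=\beta v+(1-\beta)\big[\nabla^-\sigma(\nabla y(t-n))+\zeta\big],\qquad y^+=y+v^+,$$
where $\sigma'$ is uniformly continuous and $0<a_-\le\sigma'\le a_+$. Take $v$ and $q^k=\sigma(\nabla y(t-k))$, $1\le k\le n$, as internal variables. Take $Y=y+\beta v/(1-\beta)+\sum_k\nabla^-q^k$ as the displacement, so that $Y^+=Y+\nabla^-\sigma(\nabla y)+\zeta$. After giving the internal variables suitable geometric weights, the differences between two copies obey
$$|\delta q^+|_2^2\le(1-c)|\delta q|_2^2+C|\delta\sigma|_2^2,$$
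$$|\delta Y^+|_2^2\le|\delta Y|_2^2-(2/a_+-4)|\delta\sigma|_2^2+C|\delta q|_2|\delta\sigma|_2 .$$
Thus (A4) and (A5) hold when $a_+$ is below a threshold depending only on $\beta$ and $n$. The ratio $a_+/a_-$ is unrestricted. A force $-\alpha y$ inside the bracket has the form (2.3), with $\psi$ the identity.

*Signal-dependent noise.* In either example, add to the new displacement a small multiple of $G(SX)\xi'$. Here $G$ is a function of the nearby strains, bounded along with two derivatives, and $\xi'$ is a fresh, bounded, centered innovation. The assumptions persist.

# III. THE STEADY STATE

A field $U$ is *adapted* if $U(t)$ is $\mathcal F_t$-measurable. It is *steady* if it is a function of the innovations that commutes with space and time shifts. It is *local* if it is steady, has all moments, and depends only on the innovations at sites within a fixed distance.

We first show that stability forces a balance of forces.

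**Lemma 1.** *There is a local adapted field $\Gamma$ such that, in the variable $X+\Gamma$, the rule becomes*
$$\Phi X=X-S^*J(SX)+M(SX),\tag{3.1}$$
*where $J_t(s)$ is $\mathcal F_t$-measurable and $E_tM_t(s)=0$. The pair $K=(J,M)$ satisfies (A1) and (A2), with a larger $R$. Assumptions (A4) and (A5) still hold.*

*Proof.* Let $f(X)=E_t[F(SX)-F(0)]$. By (A4) and Jensen's inequality, $X\mapsto X+f(X)$ is non-expansive. Take $X$ and the past innovations periodic in $x$, and compare $0$ with longer and longer truncations of $X+a$, where $a\in\mathbb R^d$. This gives
$$\sum|X+a+f(X)|^2\le\sum|X+a|^2$$
over one period. Letting $|a|\to\infty$ shows that $f^y$ sums to zero over a period. Hence $\sum_xf^y_x(X)=0$ for every finitely supported $X$ and every past.

For such $X$, put $j_x=\sum_{x'\le x}f^y_{x'}=-\sum_{x'>x}f^y_{x'}$. The two expressions show that $j_x$ depends on $X$ only within distance $R+1$. Setting $X=0$ elsewhere writes $j_x$ as a sum of boundedly many terms $f^y_{x'}$. Thus $j$ extends to all $X$, inherits (A1) and (A2), and satisfies $f^y=\nabla^-j$.

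Since $f(X+a)=f(X)$, the quantity $j_x(X+a)-j_x(X)$ is independent of $x$. Any two local patterns of state and noise occur in one configuration, so it depends on $a$ alone. It is additive and Lipschitz, and hence equals $Ba$ for a matrix $B$. A straight chain of tilt $p$ then has $Ef^y=Bp$. So $B=0$ by (A3), and $j$ is a function of the strain.

Finally, let $\Gamma(t)=\sum_{k\ge0}E_tF^y_{t+k}(0)$. By (A2), (A3) and interpolation, the series converges in every $L^p$ and has short memory. Also $E_t\Gamma^+-\Gamma=-E_tF^y(0)$. The new increment is $F(s-S\Gamma)+\Gamma^+-\Gamma$. Its conditional mean is $-S^*J(s)$, where $J(s)=(j,-E_tF^q)(s-S\Gamma)$. ∎

We work in the new variable from now on. Define the quadratic form
$$Q(s,j,m)=2\langle s,j\rangle-\|S^*j\|^2-\|m\|^2 .$$
Expanding Eq. (2.2) gives an inequality that involves $w$ only through $Sw$. It extends to all $\ell^2$ strains, since $S$ has dense range. Apply it to truncations of a field and average over sites. For adapted $r$ and $s$, with $s\in L^2$, we get
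$$Q\big(s,K(r+s)-K(r)\big)\ge c_0\|s\|^2.\tag{3.2}$$

For $0<\lambda\le1$, errors in the equation are measured by
$$\|f\|_\lambda^2=\inf\big\{\lambda^{-1}\|a\|^2+\|b\|^2+\|m\|^2:\ f=a+S^*b+m,\ E_tm=0\big\}.$$

**Lemma 2.** *For adapted square-integrable $X,X'$ and $w=X-X'$,*
$$\|\Phi X-\Phi X'+f\|^2\le(1+\lambda)\|w\|^2-\tfrac12c_0\|Sw\|^2+C\|f\|_\lambda^2 .$$

*Proof.* Let $v=\Phi X-\Phi X'$. Then $\|v\|^2\le\|w\|^2-c_0\|Sw\|^2$ and $\|Sv\|+\|v-E_tv\|\le C\|Sw\|$. Therefore
$$2\langle v,f\rangle\le\lambda\|v\|^2+\lambda^{-1}\|a\|^2+C\|Sw\|(\|b\|+\|m\|).$$
Now use Young's inequality and $\|f\|\le C\|f\|_\lambda$. ∎

By the contraction principle there is a unique steady, adapted, square-integrable *reference chain* $X^\lambda$ with
$$(1+\lambda)X^{\lambda,+}=\Phi X^\lambda.\tag{3.3}$$
For any steady adapted $\hat X\in L^2$, Lemma 2 gives
$$\lambda\|X^\lambda-\hat X\|^2+\|SX^\lambda-S\hat X\|^2\le C\|\Phi\hat X-(1+\lambda)\hat X^+\|_\lambda^2.\tag{3.4}$$
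Taking $\hat X=0$ shows that $\|SX^\lambda\|\le C$.

We also need crude bounds on higher moments. For $\theta_x=e^{-\epsilon|x|}$ and $0<\epsilon\le1$,
$$|\theta(\Phi X-\Phi X')|_2\le(1+C\epsilon)|\theta(X-X')|_2+C\epsilon^{-1/2}.\tag{3.5}$$
To see this, smooth $\Phi^0$ by averaging over small independent perturbations of the $X_x$. Its Jacobian is then a banded contraction, and conjugation by $\theta$ changes that matrix by $O(\epsilon)$ in norm. Integrate along a segment, remove the smoothing, and add the bounded term $F-F^0$.

Iterate Eq. (3.3) from zero and apply Eq. (3.5) with $X'=0$ and $\epsilon=c\lambda$. This gives
$$(E|X_0^\lambda|^p)^{1/p}\le C_p\lambda^{-3/2}\quad\text{for all }p\ge2.\tag{3.6}$$

Let $\mathcal C$ be the closed linear space of steady $L^2$ triples $(s,j,m)$ in which $s,j$ are adapted, $m$ is a martingale difference, $Es^y=0$, and
$$s^+-s=S(-S^*j+m).$$
Call such a triple *exact* if $s=SZ$ and $Z^+-Z=-S^*j+m$, where $Z$ is adapted and $Z,j,m$ are bounded and local.

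**Lemma 3.** *Exact triples are dense in $\mathcal C$, and $Q=0$ on $\mathcal C$. As $\lambda\to0$, $SX^\lambda$ converges in $L^2$ to the unique $r$ with $(r,K(r))\in\mathcal C$.*

*Proof.* Steady adapted fields $\phi$ and $Z^q$ define a solution of $Z^+-Z=-S^*j+m$ through
$$Z^y=\nabla^-\phi,\quad j^y=E_t\phi^+-\phi+\text{const},\quad j^q=Z^q-E_tZ^{q,+},\quad m=Z^+-E_tZ^+.$$
Given a triple in $\mathcal C$, take $Z^q=s^q$, $\phi=-(\epsilon-\Delta)^{-1}s^y$, and the constant $Ej^y$. This reproduces the $q$ components. It applies $-\Delta(\epsilon-\Delta)^{-1}$ to the centered $y$ components, and these converge as $\epsilon\to0$ by spatial ergodicity. Approximating $\phi$ and $Z^q$ by bounded local adapted fields proves density. On an exact triple, $Q=\|Z\|^2-\|Z^+\|^2=0$.

The triples $A_\lambda=(SX^\lambda,K(SX^\lambda))$ are bounded, and
$$Q(A_\lambda)=[1-(1+\lambda)^2]\|X^\lambda\|^2\le0 .$$
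Any weak limit $A=(r,k)$ lies in $\mathcal C$. Put $A'=(r,K(r))$. Expanding $Q$ and using $Q(A)=0$, we get along the subsequence
$$c_0\limsup\|SX^\lambda-r\|^2\le\limsup Q(A_\lambda-A')\le Q(A-A')\le0 .$$
The last step holds because the first component of $A-A'$ vanishes. So the convergence is strong and $k=K(r)$. Uniqueness follows from Eq. (3.2) and $Q|_{\mathcal C}=0$. ∎

This proof uses only the form (3.1), Eq. (3.2), the Lipschitz bound and $K(0)\in L^2$. By (A1), Eq. (3.2) can be differentiated, so the proof also applies to the law $s\mapsto K'(r)(p+s)$, for $p\in\mathbb R^d$. We obtain a corrector $s_p$, linear in $p$, with $(s_p,K'(r)(p+s_p))\in\mathcal C$. The objects in the Theorem are
$$\nu p=E\,[J'(r)(p+s_p)]^y,\qquad\eta=M^y(r).\tag{3.7}$$
Since $Q$ vanishes on $\mathcal C$,
$$2p\cdot\nu p=Q\big(p+s_p,K'(r)(p+s_p)\big)\ge c_0|p|^2 .$$

The symbol of $P^n$ thus has norm at most $e^{-cnk^2}$ for $|k|\le\pi$. By Plancherel's theorem its kernel $\pi_n$ has $|\pi_n|_2^2\le C(1+n)^{-1/2}$ and $|x\pi_n|_2^2\le C(1+n)^{1/2}$, so $\pi_n$ is bounded in $\ell^1$. Let
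$$G_\alpha f(t)=\sum_{n\ge0}(1+\alpha)^{-n-1}P^nf(t-1-n),$$
which solves $(1+\alpha)u^+-Pu=f$. For steady fields, the bound on the symbol gives
$$\|G_\alpha f\|\le\alpha^{-1}\|f\|,\qquad\|\nabla G_\alpha f\|\le C\alpha^{-1/2}\|f\|,\qquad\|\nabla G_\alpha m\|\le C\|m\|.\tag{3.8}$$
The last bound requires $m$ to be uncorrelated at different times.

Call a steady martingale difference *white* if, given $\mathcal F_t$, its value at $(x,t)$ depends only on the new innovations within distance $R$. Examples are $\eta$ and $M^y(SX^\lambda)$. A white field $m$ has spatial spectral density at most $C\|m\|^2$, so
$$\|G_\alpha m\|\le C\alpha^{-1/4}\|m\|.\tag{3.9}$$

# IV. RESPONSE TO PERTURBATIONS

We next show that the reference chain responds linearly to a slow deformation. The deformation will be correlated with the noise. Its mean square could therefore be carried by rare events on which averaging fails, and we must exclude this first.

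Let $\ell=\lceil\lambda^{-1/2}\rceil$. A *block* is a translate of $[0,\ell)\times[0,\ell^2)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\ell^{-n})$ for every $n$. By Rosenthal's inequality, the average of a local field over $\ell$ consecutive sites is w.o.p. within any fixed distance of its mean.

**Lemma 4.** *For every $\delta>0$ and every local field $r'$, w.o.p.*
$$\sum_{0\le x<\ell}|X_x^\lambda(0)|^2\le\delta\ell^3,\qquad\operatorname*{avg}_{\rm block}\ \min(1,|SX^\lambda-r'|^2)\le4\|r-r'\|^2+\delta .$$

*Proof.* Take $\delta\le1$. Constants depend on $\delta$ only where this is indicated. By Lemma 3, choose an exact triple $(SZ,j,m)$ such that $b=j-J(SZ)$ and $\mu=M(SZ)-m$ satisfy
$$\|SZ-r\|^2+\|b\|^2+\|\mu\|^2\le\delta .$$
Then $w=X^\lambda-Z$ obeys
$$(1+\lambda)w^+=\Phi X^\lambda-\Phi Z+S^*b+\mu-\lambda Z^+.\tag{4.1}$$
Put $k=\ell^{1/8}$, and let $\mu'$ be $\mu1_{|\mu|\le k}$ minus its conditional mean. All moments of $\mu-\mu'$ decay faster than any power of $\ell$. With $\theta_x=e^{-\kappa|x|/\ell}$, define
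$$v=\theta(\Phi X^\lambda-\Phi Z+S^*b+\mu'),\qquad N=|\theta w|_2,\qquad I=|\theta Sw|_2,$$
$$\mathcal E=N^2+\delta\ell^3,\qquad\gamma=I^2/\mathcal E,\qquad Y=(|v|_2^2-N^2)/\mathcal E .$$
The event $\mathcal G_t=\{|\theta b|_2^2+E_t|\theta\mu|_2^2\le C\delta\ell/\kappa\}$ belongs to $\mathcal F_t$ and holds w.o.p. We prove three estimates on this event.

*The mean of $Y$.* Averaging $K'$ along the segment from $SZ$ to $SX^\lambda$ gives a bounded banded matrix $(\bar J,\bar M)$ with
$$\Phi X^\lambda-\Phi Z=Tw,\qquad T=1-S^*\bar JS+\bar MS .$$
Differentiating Eq. (2.2) and using convexity gives $E_t|Tu|_2^2\le|u|_2^2-c_0|Su|_2^2$ for $\mathcal F_t$-measurable $u\in\ell^2$. Conjugation by $\theta$ changes each of $S,S^*,\bar J,\bar M$ by $O(\kappa/\ell)$. Hence
$$v=T(\theta w)+a+S^*b_1+m_1,$$
where $a,b_1$ are $\mathcal F_t$-measurable and $E_tm_1=0$. With $e^2=\kappa^2N^2/\ell^2+\delta\ell/\kappa$, we have
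$$|b_1|_2^2+E_t|m_1|_2^2\le Ce^2,\quad|a|_2\le C\kappa(I+e)/\ell,\quad\big||S(\theta w)|_2-I\big|\le Ce .$$
Expanding as in Lemma 2 gives $E_t|v|_2^2\le N^2-cI^2+Ce^2$. Fix $\kappa$ small, independently of $\delta$. Then
$$E_tY\le-c\gamma+z,\qquad z=\lambda\big(\tfrac12+C\delta\ell^3/\mathcal E\big).\tag{4.2}$$

*The range of $Y$.* Equation (3.5) gives $|v|_2\le(1+C/\ell)N+Ck\sqrt\ell$. Thus
$$-1\le Y\le Y_0:=C_\delta k/\ell.\tag{4.3}$$

*The fluctuation of $Y$.* Given $\mathcal F_t$, the $v_x$ have a finite range of dependence, and
$$|v_x-E_tv_x|\le\rho_x:=C\theta_x\Big(k+\sum_{|x'-x|\le R}|(Sw)_{x'}|\Big).$$
Put $A_x=|E_tv_x|+\rho_x$, so that $|v_x|^2$ lies in an interval of length $4A_x\rho_x$. We have $|A|_2^2\le C_\delta\mathcal E$. The inequality $\sup|u|^2\le2|u|_2|\nabla u|_2$ for $u=\theta w$ gives $\sup A^2\le C_\delta\mathcal E(\sqrt\gamma+1/\ell)$. Also
$$\sum_xA_x^2\rho_x^2\le C\big(I^2\sup A^2+k^2|A|_2^2\big).$$
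Hoeffding's lemma, with Hölder's inequality over residue classes of $x$, now yields
$$\log E_te^{k(Y-E_tY)}\le C_\delta k^2\big(\gamma^{3/2}+\gamma/\ell+k^2\ell^{-3}\big).\tag{4.4}$$

For large $\ell$, these three estimates imply
$$\log E_te^{kY}\le k\big[-\tfrac c2\min(\gamma,1/\ell)+z+\lambda/8\big].\tag{4.5}$$
If $\gamma\le k^{-3}$, this follows from Eqs. (4.2) and (4.4). If $\gamma>k^{-3}$, Eq. (4.3) gives $e^{k(Y-Y_0)}\le e^{Y-Y_0}\le1+Y/3$. The left side of Eq. (4.5) is then at most $C_\delta k^{-6}+(z-ck^{-3})/3$, which is below $-ck/\ell=-ck^{-7}$.

Subtract the bracket in Eq. (4.5) from $Y$, multiply by $k1_{\mathcal G_t}$, and sum over time. The exponential of this sum is a supermartingale. On any given time interval the sum therefore exceeds $k$ with probability at most $e^{-k}$. Moreover, Eq. (4.1) gives $(1+\lambda)N^+\le|v|_2+C_\delta\ell^{-3/2}$ w.o.p., and hence
$$\mathcal E^+/\mathcal E\le(1+\lambda)^{-2}(1+Y)+2\lambda\delta\ell^3/\mathcal E+o(\lambda).$$
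Use $\log u\le u-1$ and a union bound. W.o.p., for all $-\ell^3\le s<t\le\ell^2$,
$$\log\frac{\mathcal E_t}{\mathcal E_s}+\frac c4\sum_{[s,t)}\min(\gamma,1/\ell)\le1-\frac\lambda4\sum_{[s,t)}\Big(1-\frac{C_1\delta\ell^3}{\mathcal E}\Big).\tag{4.6}$$

By Eq. (3.6), $\mathcal E_{-\ell^3}\le\ell^8$ w.o.p. So $\mathcal E$ cannot exceed $2C_1\delta\ell^3$ throughout $[-\ell^3,0]$, since $\log\mathcal E$ would then fall by $\ell/8-1$. Apply Eq. (4.6) from the last time at which $\mathcal E\le2C_1\delta\ell^3$. This shows that $\mathcal E\le C\delta\ell^3$ on $[0,\ell^2]$.

Equation (4.6) on that interval then gives $\sum\min(\gamma,1/\ell)\le C$, so $\sum\min(I^2,\delta\ell^2)\le C\delta\ell^3$. Since $\ell\le\delta\ell^2$ for large $\ell$, the block average of $\min(1,|Sw|^2)$ is at most $C\delta$. Finally, $SZ-r'$ is local, so the block average of its square concentrates. Renaming $\delta$ gives both claims. ∎

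**Lemma 5.** *Let $u$ be an adapted $\mathbb R^d$-valued field and $U$ a number, both depending on $\lambda$. Suppose that, uniformly in $t\ge0$:*

*(i) $\|\nabla^ku\|+\ell^2\|\nabla^k(u^+-u)\|\le U\ell^{-k}$ for $k=1,2,3$;*

*(ii) $E|u_0|^4$ is bounded by a power of $\ell$, and for each $\delta>0$, $|\nabla u_0|\le\delta$ w.o.p.*

*For each $\epsilon>0$ there is a bounded, local, adapted matrix field $\chi$ such that $W=u+\chi\nabla u$ satisfies*
$$\Phi(X^\lambda+W)-\Phi X^\lambda=W^+-(u^+-Pu)+f.\tag{4.7}$$
*For small $\lambda$, the average of $\|f\|_\lambda^2$ over any $\ell^2$ consecutive times is at most $\epsilon\lambda U^2+\lambda^{10}$.*

*Proof.* Suppose that $Y\ge0$ is a bounded field whose block average is w.o.p. at most $C\epsilon$. The one-dimensional Sobolev inequality, applied in $x$ and then in $t$, shows with (i) that $E\max_{\rm block}|\nabla^ku|^2\le CU^2\ell^{-2k}$ for $k=1,2$. The exceptional event is controlled by the fourth moment. Thus
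$$\operatorname*{avg}_tE\big[Y|\nabla^ku|^2\big]\le C\epsilon U^2\ell^{-2k}+O(\ell^{-n})\quad\text{for every }n.\tag{4.8}$$

For each basis vector $e_i$, approximate the corrector triple by an exact one. Arrange these as the columns of $(S\chi,j,m)$, and let $V$ have columns $e_i+S\chi_i$. We can ensure that $\|K'(r)V-(j,m)\|^2\le\epsilon$ and $|Ej^y-\nu|^2\le\epsilon$. Put $p=\nabla u$ and
$$(b,\mu)=K(SX^\lambda+SW)-K(SX^\lambda)-(jp,mp).$$
The discrete product rule and $\chi^+-\chi=-S^*j+m$ give Eq. (4.7) with
$$f=-S^*b+\mu+(j^y_{x-1}-\nu)\Delta u-\chi^+\nabla(u^+-u)+(1+\nu\Delta-P)u.\tag{4.9}$$
The last two terms are $O(U\ell^{-3})$ in $L^2$. They contribute $o(\lambda)U^2$ to $\|f\|_\lambda^2$.

For the middle term, write $j^y_{x-1}-\nu=\nabla^-\omega+\bar\jmath$. Here $\bar\jmath$ is a spatial average of $j^y-\nu$ over a fixed interval, long enough that $\|\bar\jmath\|^2\le2\epsilon$, and $\omega$ is bounded and local. The term
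$$(\nabla^-\omega)\Delta u=\nabla^-(\omega\Delta u)-\omega_{x-1}\nabla^-\Delta u$$
contributes $o(\lambda)U^2$. The term $\bar\jmath\Delta u$ is covered by Eq. (4.8) with $k=2$ and $Y=|\bar\jmath|^2$.

Since $E_t\mu=0$, it remains to bound $\|(b,\mu)\|$. Near site $x$, $SW$ equals $Vp_x$ up to an $L^2$ error $O(U\ell^{-2})$, which again contributes $o(\lambda)U^2$. After this replacement, (A1) bounds $E_t|(b,\mu)_x|^2$ by $Y_x|p_x|^2$, where
$$Y_x=C_\chi\,\varpi\Big(\sum_{|x'-x|\le R}|SX^\lambda-r'|_{x'}+C_\chi|p_x|\Big)+2E_t\big|K'(r')V-(j,m)\big|_x^2 .$$
Here $r'$ is any local adapted field.

With $\chi$ fixed, take $r'$ close to $r$. By (A1), $K'(r')V$ is close to $K'(r)V$ in $L^2$, so the second term is a local field with mean at most $3\epsilon$. For every $\delta>0$ we have $\varpi(a)\le\delta+C_\delta\min(1,a^2)$. By Lemma 4 and (ii), the first term therefore has block average at most $\epsilon$ w.o.p., once $r'$ is close enough to $r$. Apply Eq. (4.8) with $k=1$ and rename $\epsilon$. ∎

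# V. COARSE GRAINING

Write $P-1=\nabla^-\hat\nu\nabla$, where $\hat\nu=\int_0^1\nu e^{a\nu\Delta}\,da$ is a bounded operator. The deviation of the stress from a linear law is
$$\Theta^\lambda=J^y(SX^\lambda)-EJ^y(SX^\lambda)-\hat\nu\nabla y^\lambda .$$
The displacement component of Eq. (3.3) reads
$$(1+\lambda)y^{\lambda,+}-Py^\lambda=M^y(SX^\lambda)+\nabla^-\Theta^\lambda.\tag{5.1}$$
We do not yet know the size of the sway, so we introduce
$$B(\lambda)=1+\sup_{\lambda\le\mu\le1}\mu^{1/4}\|X^\mu\|.$$
This is finite by Eq. (3.6). The next bound is uniform in $\alpha$.

**Lemma 6.** *For $0<\alpha\le\lambda\le1$, $\|G_\alpha\nabla^-\Theta^\lambda\|\le CB(\lambda)\lambda^{-1/4}$.*

*Proof.* Write $B=B(\lambda)$. For $\max(\lambda,\mu/2)\le\mu'\le\mu$, Eq. (3.4) gives $\|SX^\mu-SX^{\mu'}\|^2\le C\mu\|X^{\mu'}\|^2$. Summing over dyadic scales,
$$\|SX^\lambda-SX^\mu\|\le CB\mu^{1/4},\qquad\lambda\le\mu\le1.\tag{5.2}$$

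Let a tilde denote resampling of all innovations before time $0$, and put $w=X^\mu-\tilde X^\mu$. Then $\|w\|\le2B\mu^{-1/4}$. For $t$ above a fixed constant, (A2) and (A4) give
$$(1+\mu)^2\|w^+\|^2\le\|w\|^2-c_0\|Sw\|^2+CB\mu^{-1/4}e^{-ct}.$$
Iterate this inequality and then sum it. For $n$ above a fixed constant,
$$\sum_{t\ge n}\|Sw(t)\|^2\le CB^2\mu^{-1/2}e^{-c\mu n}.\tag{5.3}$$

The sequence $a_t=\|E_0\Theta^\lambda(t)\|$ is non-increasing and bounded by a constant. Since $E_0\tilde\Theta^\lambda(t)=0$, for large $t$ we have
$$a_t\le C\|SX^\lambda(t)-S\tilde X^\lambda(t)\|+Ce^{-ct}.$$
Use Eq. (5.3) with $\mu=\max(\lambda,1/n)$, together with Eq. (5.2) when $\mu\ne\lambda$. This gives
$$na_{2n}^2\le\sum_{n\le t<2n}a_t^2\le CB^2\sqrt n\,e^{-c\lambda n}.$$

Decompose $\Theta^\lambda=\sum_{k\ge1}\Theta_k$, where $\Theta_k(t)=(E_{t-k+1}-E_{t-k})\Theta^\lambda(t)$. Then $\sum_{k>n}\|\Theta_k\|^2=a_n^2$. The Cauchy-Schwarz inequality on dyadic intervals gives
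$$\sum_k\|\Theta_k\|\le C+CB\sum_{n\ \rm dyadic}n^{1/4}e^{-c\lambda n}\le CB\lambda^{-1/4}.$$
Each $\Theta_k$ is uncorrelated at different times, so the last bound in Eq. (3.8) applies to each term. ∎

**Lemma 7.** *As $\alpha\to0$, $\alpha^{1/4}\|X^\alpha-G_\alpha\eta\|\to0$.*

*Proof.* Fix $\Lambda>1$ and put $\lambda=\Lambda\alpha$. Let $V=\|X^\lambda\|$ and $u_*=(\lambda-\alpha)G_\alpha y^{\lambda,+}$. We first show that, as $\alpha\to0$,
$$\|y^\alpha-y^\lambda-u_*\|=o(1)\,(1+V).\tag{5.4}$$

Fix a small $\kappa>0$. Let $\Pi$ be the fifth power of the average over $L=\lceil\kappa\ell\rceil$ consecutive sites. Then $\nabla^k\Pi$ has norm $O(L^{-k})$ for $k\le5$, and $1-\Pi$ is $\nabla^-$ times a convolution of norm $O(L)$. Put $u=\Pi u_*$. By Eq. (3.8),
$$\|u-u_*\|\le C\kappa\sqrt\Lambda\,V .$$

Equation (3.8) and the identity $(1+\alpha)u^+-Pu=(\lambda-\alpha)\Pi y^{\lambda,+}$ give condition (i) of Lemma 5, with $U=C_{\Lambda,\kappa}V$.

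For condition (ii), the kernel of $\nabla\Pi$ is $O(L^{-2})$ and is supported on $O(L)$ sites. Lemma 4 and Eq. (3.6) then show that $E(|\nabla\Pi y^\lambda|-\delta)_+$ decays faster than any power of $\ell$, for each $\delta>0$. The field $\nabla u$ is a space-time convolution of $\nabla\Pi y^\lambda$ with a kernel of $\ell^1$ norm at most $C\Lambda$, so it has the same property. The moment condition follows from Eq. (3.6).

For $\hat X=X^\lambda+W$, Lemma 5 gives
$$\Phi\hat X-(1+\alpha)\hat X^+=(\lambda-\alpha)(X^\lambda-\Pi y^\lambda)^+-\alpha(\chi\nabla u)^++f .$$
The first term is $S^*b$ with $\|b\|\le C\lambda LV$. The second is $O(\alpha V/\ell)$ in $L^2$. Also $\|f\|_\alpha^2\le\Lambda\|f\|_\lambda^2$. Equation (3.4), at strength $\alpha$, yields
$$\|X^\alpha-\hat X\|^2\le\big(C\Lambda\kappa^2+C_{\Lambda,\kappa}\epsilon+o(1)\big)V^2+o(1).$$
Since $\|\chi\nabla u\|=o(1)V$, choosing first $\kappa$ and then $\epsilon$ small proves Eq. (5.4).

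By Eq. (5.1),
$$y^\lambda+u_*=G_\alpha\big[M^y(SX^\lambda)+\nabla^-\Theta^\lambda\big].$$
By Lemma 3 and Eq. (3.9), replacing $M^y(SX^\lambda)$ with $\eta$ costs $o(\alpha^{-1/4})$. Also $\|q^\alpha\|\le C$ and $V\le B(\lambda)\lambda^{-1/4}$. Lemma 6 and Eq. (5.4) therefore give
$$\alpha^{1/4}\|X^\alpha-G_\alpha\eta\|\le\big(C_2\Lambda^{-1/4}+o(1)\big)B(\Lambda\alpha),\tag{5.5}$$
where $C_2$ does not depend on $\Lambda$.

First choose $\Lambda$ with $C_2\Lambda^{-1/4}\le1/4$. Equations (5.5) and (3.9) give $\alpha^{1/4}\|X^\alpha\|\le C+B(\alpha)/2$ for all small $\alpha$. Since $B$ is finite and non-increasing, taking suprema shows that $B$ is bounded. Now let $\alpha\to0$ and then $\Lambda\to\infty$ in Eq. (5.5). ∎

*Proof of the Theorem.* Write $\Psi_\alpha(X)=\Psi(\alpha^{1/4}y;\alpha^{1/4}SX)$. The shift by $\Gamma$ changes $X$ by $O(1)$ and adds a term $O(\alpha)$ to Eq. (2.3), both in $L^2$. Constants below may depend on $T$, unless $\psi(y)=y$.

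Fix a small $\kappa>0$. Truncate $\eta$, subtract its conditional mean, and condition on the innovations in a large finite space-time box. This gives a bounded, finitely dependent white field $\eta'$ with $\|\eta-\eta'\|\le\kappa$. Let $h'$ solve Eq. (2.4) with $\eta'$, and put $h^*=G_\alpha\eta'$.

Duhamel's formula and Gronwall's inequality give $\|h-h'\|\le C\kappa\alpha^{-1/4}$. Together with Azuma's inequality on residue classes of $x$, they also show that $h'$ and $h^*$ are $O(\alpha^{-1/4})$ in every $L^p$. The $L^2$ constants do not depend on $\kappa$. When $\psi(y)=y$, the propagator is $(1-\alpha)^nP^n$, and these bounds are uniform in time.

The field $v=h'-h^*$ satisfies
$$v^+-Pv=\phi:=\alpha h^{*,+}+\alpha^{3/4}\big[g^y-P\psi(\alpha^{1/4}h')\big]=O(\alpha^{3/4}).$$
Take $\lambda=\alpha$, $\Pi$ as above, and $u=\Pi v$. Lemma 5 applies with $U=C_\kappa\alpha^{-1/4}$. Condition (ii) holds because $\nabla u=O(\alpha^{1/4})$ in every $L^p$.

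Write $v$ by Duhamel's formula for $(1+\alpha)v^+-Pv=\phi+\alpha v^+$, with $v(0)=-h^*(0)$. The forced part has gradient at most $C\alpha^{1/4}$ in $L^2$. For the initial part,
$$\|(1-\Pi)h^*\|^2\le C\int\min(1,L^2k^2)k^{-2}\,dk\le CL .$$
Hence $\|v-u\|\le C\sqrt\kappa\,\alpha^{-1/4}$. By Lemma 7, for small $\alpha$ the field $\hat X=X^\alpha+W$ satisfies
$$\|\hat X-h'\|\le C\sqrt\kappa\,\alpha^{-1/4},\qquad\|S\hat X\|\le C.\tag{5.6}$$

By Eq. (4.7), the error of $\hat X$ in Eq. (2.3) is
$$f_1=f+\alpha X^{\alpha,+}-\Pi\phi+\alpha^{3/4}\big[g-\Psi_\alpha(\hat X)\big]+O(\alpha).$$
The $q$ component of $f_1-f$ is $O(\alpha^{3/4})$. Its $y$ component is
$$(1-\Pi)\phi+\alpha^{3/4}(P-1)\psi(\alpha^{1/4}h')+\alpha(y^\alpha-h^*)^++\alpha^{3/4}\big[\psi(\alpha^{1/4}h')-\Psi^y_\alpha(\hat X)\big]+O(\alpha).$$
The $q$ component and the first two terms have the form $S^*b$, with $\|b\|\le C\kappa\alpha^{1/4}$. The other terms have $L^2$ norm at most $C\sqrt\kappa\,\alpha^{3/4}$, by Lemma 7 and Eq. (5.6). Choose $\epsilon$ small in Lemma 5. Then $\|f_1\|_\alpha^2$ averages to at most $C\kappa\sqrt\alpha$ over any $\ell^2$ consecutive times.

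The difference $w=X-\hat X$ obeys
$$w^+=\Phi X-\Phi\hat X-\alpha e+f_1,\qquad e=\alpha^{-1/4}\big[\Psi_\alpha(X)-\Psi_\alpha(\hat X)\big],$$
with $\|e\|\le C\|w\|$ and $\|w(0)\|^2\le C\kappa\alpha^{-1/2}$. Lemma 2 gives
$$\|w^+\|^2\le(1+C\alpha)\|w\|^2+C\|f_1\|_\alpha^2 .$$
Thus $\|w\|^2\le C\kappa\alpha^{-1/2}$ for $t\le T/\alpha$.

If $\psi(y)=y$, then $\|e^y-w^y\|\le C(1+\|Sw\|)$. We can then write $w^+=(1-\alpha)(\Phi X-\Phi\hat X)+f_2$, where
$$\|f_2\|_\alpha^2\le C\big(\|f_1\|_\alpha^2+\alpha+\alpha\|Sw\|^2+\alpha^2\|w\|^2\big).$$
For small $\alpha$, Lemma 2 gives
$$\|w^+\|^2\le(1-\alpha/2)\|w\|^2+C(\|f_1\|_\alpha^2+\alpha),$$
so the same bound on $w$ holds at all times. Since $\kappa$ is arbitrary, Eq. (2.5) follows. ∎

*Proof of the Corollary.* By the Theorem we may replace $y$ with $h$, which is linear in $\eta$. The spatial spectral density of $\eta$ is a trigonometric polynomial, equal to $2D$ at zero. Rescale the wave number by $\sqrt\alpha$ and use dominated convergence. The covariance at separation $(z,\tau)$ tends to
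$$D\int\frac{dk}{2\pi}\,\frac{e^{ikz-(1+\nu k^2)|\tau|}}{1+\nu k^2}.$$
This is the stationary covariance of Eq. (2.6). At $z=0$ it equals $(D/2\sqrt\nu)\,\mathrm{erfc}\sqrt{|\tau|}$, which gives Eq. (2.7).

Now replace $\eta$ with $\eta'$. Every linear combination of rescaled values becomes a weighted sum of bounded, finitely dependent variables. The weights tend uniformly to zero and have bounded square sum, so the sum is asymptotically Gaussian. Letting $\kappa\to0$ gives the convergence in distribution.

For $\Psi=0$, take $\alpha=1/t$. The rescaled second moment tends to $2D\int_0^1(8\pi\nu s)^{-1/2}ds=D\sqrt{2/\pi\nu}$. ∎

# VI. DISCUSSION

For the chains considered here, weak pinning leaves only two coefficients of the update rule visible: the tension $\nu$ and the noise strength $D$. When $d=1$, $D>0$ and the pinning is linear, the limiting correlation function in the original units is
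$$C(\tau)=\frac D{\sqrt{\nu\alpha}}\,\mathrm{erf}\sqrt{\alpha\tau}.$$
It contains the region $H=1/4$, the saturation width $D/\sqrt{\nu\alpha}$ found in Ref. [2], and the whole crossover between them. The short-time region lies below the resolution of the limit, and the Theorem says nothing about it.

For linear pinning, Eq. (2.4) is linear. The difference between a pushed and an unpushed chain with the same noise is therefore, to leading order, a linear function of the force that contains no noise. Its limiting response function is $(-i\omega+\nu k^2+\alpha)^{-1}$, and the corresponding kernel at the origin is
$$\frac{e^{-\alpha\tau}}{\sqrt{4\pi\nu\tau}}=\frac{C'(\tau)}{2D}.$$
The relation between quiet standing and response examined in Refs. [2,3] thus holds in the limit, for the distributed forces allowed in Eq. (2.3), without thermal equilibrium.

It was suggested in Ref. [2] that nonlinear effects are hidden because the pinning is strong. The Theorem provides a different mechanism, which acts at weak pinning. By the proof of Lemma 1, stability makes the mean drift of a straight chain an affine function of its tilt. This rules out the quadratic term of Ref. [4], even when forward and backward motions are not symmetric. A good fit of the two long-time regions to the linear model is consequently not evidence that the underlying mechanics are linear.

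Our results concern infinite homogeneous chains in discrete time, and they give no rate of convergence. The strict inequality $c_0>0$ cannot be dropped, since uncoupled walkers satisfy all the other assumptions and have $H=1/2$. Chains that violate (A4), such as sufficiently underdamped anharmonic ones, are not covered.

# REFERENCES

[1] J.J. Collins and C.J. De Luca, Phys. Rev. Lett. **73**, 764 (1994).

[2] C.C. Chow and J.J. Collins, Phys. Rev. E **52**, 907 (1995).

[3] M. Lauk, C.C. Chow, A.E. Pavlik, and J.J. Collins, Phys. Rev. Lett. **80**, 413 (1998).

[4] M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. **56**, 889 (1986); K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[5] S.F. Edwards and D.R. Wilkinson, Proc. R. Soc. London A **381**, 17 (1982).

[6] M. Zhu, Nagoya Math. J. **117**, 63 (1990); C.C. Chang and H.-T. Yau, Commun. Math. Phys. **145**, 209 (1992); G. Giacomin, S. Olla, and H. Spohn, Ann. Probab. **29**, 1138 (2001).

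[7] M. Balázs, F. Rassoul-Agha, and T. Seppäläinen, Commun. Math. Phys. **266**, 499 (2006); Y. Zhai, arXiv:1506.02116.

[8] M. Hairer and W. Xu, arXiv:1802.08192; J. Bricmont and A. Kupiainen, arXiv:1102.3831.

[9] A.M. Cámara, A.B. Kolton, and J.L. Iguaín, arXiv:2606.12190.

[10] P. Cardaliaguet, N. Dirr, and P.E. Souganidis, arXiv:2004.03857. See also T. Funaki and H. Spohn, Commun. Math. Phys. **185**, 1 (1997).

[11] S. Armstrong and P. Dario, arXiv:2203.14926.

[12] A. Naddaf and T. Spencer, Commun. Math. Phys. **183**, 55 (1997).

[13] M.I. Gordin, Soviet Math. Dokl. **10**, 1174 (1969); G.J. Minty, Duke Math. J. **29**, 341 (1962).

[14] S. Armstrong, T. Kuusi, and J.-C. Mourrat, Invent. Math. **208**, 999 (2017); A. Gloria and F. Otto, arXiv:1510.08290.
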